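# Large Populations Learn Faster: Optimal Variational Regret for Non-Monotone Stochastic Aggregative Games over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast $N$ networked players with unrelated private costs can learn to play a Nash equilibrium of a convex aggregative game, without any monotonicity assumption. Each player draws one noisy gradient per stage, and the aggregate has dimension $m$. For horizons $K\le N^m$ and network delay at most $\sqrt K$, the minimax variational regret is $N\sqrt K+(NK)^{m/(m+1)}$ up to logarithmic factors. For $m\ge2$, a regret of order $\sqrt K$ per player is therefore attainable exactly when $N$ is at least of order $K^{(m-1)/2}$, again up to logarithms. The algorithm lets players deliberately test different values of the aggregate, and combines their responses by a trimmed multilevel estimator. Such disagreement is necessary: schemes that keep the players' aggregate estimates in consensus suffer regret of order $K^{m/(m+1)}/\log^2N$ per player in large populations.

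**Key Words:** Network Aggregative Games, Distributed Learning, Variational Regret, Non-Monotone Games, Minimax Rates

## 1 Introduction

In electricity markets, congested networks and oligopolies, many selfish players interact through a few aggregate quantities, such as total loads or supplies. When the players know their costs only through noisy samples and talk only to their neighbors, an equilibrium has to be learned. It is then important to know how long this takes, and how the answer depends on the size of the population.

The usual design lets every player track the aggregate by consensus and take gradient steps at its estimate. In particular, [2] proves convergence for strictly monotone games, [3] handles noisy gradients with growing batches, and [4] treats strongly monotone games with general aggregators. For symmetric populations, [5] gives finite-sample bounds, again under monotonicity. Without such structure, no-regret methods are generally guaranteed to reach only coarse correlated equilibria, see e.g., [6].

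Lei, Yi and Li [1] aimed for more. They introduced the variational regret, which sums the equilibrium gaps of the profiles actually played, and stated an $O(\sqrt K)$ bound for all convex aggregative games. Their proof maximizes over the comparator after summing over time, so it bounds a smaller quantity. Theorem 2 below shows that the stated bound is false. The question behind it remains: when can a non-monotone game be learned at the rate of a single stochastic convex program?

For non-monotone games with known costs, [7, 8] scan a grid of $\varepsilon^{-m}$ aggregates and examine every player at every grid point. Fixed-point bisection [12, 13] visits only $\varepsilon^{-(m-1)}$ points, which is optimal [14]. With noisy gradients, even this shorter scan would cost every player $\varepsilon^{-(m+1)}$ samples. Savings from a large population have been obtained by clustering similar players [9, 10] or by subsampling homogeneous cooperative agents [11]. Neither applies when the costs are unrelated.

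We show that the cost of the search can nevertheless be divided among the players. To our knowledge, this is the first such speedup for heterogeneous non-monotone games. The contributions are the following.

1) We give a distributed algorithm whose average gap at stage $k$ is $\tilde O(k^{-1/2}+(Nk)^{-1/(m+1)}+1/N+D/k)$, where $D$ is the network delay. The dimensions of the strategy sets do not enter.
2) We prove a matching lower bound on the regret for $D^2\le K\le N^m$. This identifies $N\approx K^{(m-1)/2}$ as the threshold for the rate sought in [1].
3) We prove that consensus on the aggregate destroys the speedup.
4) For larger populations, we obtain the $\sqrt K$ rate for every player simultaneously. For affine aggregators, we also obtain it for the Nash regret when gradients are available only at the played strategies.

The main new tool is Proposition 1. It adapts multilevel Monte Carlo [15] to best responses, whose successive approximations need not be close to each other. We also use recursive regularization [16], the confidence boosting of [17], the bisection of [12, 13], a linear program in the spirit of [8], and Shapley–Folkman rounding as in [18]. The lower bounds combine [14] with rarely informative oracles [19] and moment matching [20].

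Section 2 formulates the problem. Section 3 presents the algorithm and the theorems, Section 4 proves them, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathbf e_j$ is the $j$th unit vector, $[n]=\{1,\dots,n\}$, and $Z=[0,1]^m$. The letters $c,C,C_0,C_1,\dots$ denote positive constants depending only on $m$, and $c,C$ may change from line to line. The symbol $\tilde O$ hides such constants and powers of the logarithms of $N$ and of the time index.

## 2 Problem Formulation

In this section, we describe the game, the performance measures and the information available to the players.

### 2.1 Problem Statement

Player $i\in\mathcal N=[N]$ chooses $x_i\in X_i\subset\mathbb R^{m_i}$ and has expected cost $f_i(x_i,\sigma(x))$, where $\sigma(x)=\frac1N\sum_jh_j(x_j)\in\mathbb R^m$. Put $\sigma_{-i}(x)=\sigma(x)-h_i(x_i)/N$ and
$$g_i(x_i,s)=f_i\big(x_i,s+h_i(x_i)/N\big),\qquad F_i(x_i,z)=\nabla_{x_i}f_i(x_i,z)+\tfrac1N\nabla h_i(x_i)\nabla_zf_i(x_i,z).$$
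The gradient of $g_i$ in $x_i$ is then $\nabla g_i(x_i,s)=F_i(x_i,s+h_i(x_i)/N)$. Define the individual gaps
$$G_i(x_i,s)=\max_{y\in X_i}\langle\nabla g_i(x_i,s),x_i-y\rangle,\qquad E_i(x_i,s)=g_i(x_i,s)-\min_{y\in X_i}g_i(y,s),$$
and let $G(x)=\sum_iG_i(x_i,\sigma_{-i}(x))$ and $E(x)=\sum_iE_i(x_i,\sigma_{-i}(x))$. In a convex game $0\le E\le G$, and both vanish exactly at the Nash equilibria.

Let $x_k$ be the profile played at stage $k$. The **variational regret** of [1] and the **Nash regret** are
$$\mathrm{VR}_K=\sum_{k=1}^KG(x_k),\qquad \mathrm{NR}_K=\sum_{k=1}^KE(x_k)\le \mathrm{VR}_K .$$

### 2.2 Assumptions

**Assumption 1.** *Players exchange messages of unrestricted length over time-varying digraphs. There is a known integer $D\ge1$ such that a relayed message reaches all players within $D$ stages.*

For a fixed graph, $D$ is the diameter. For the $B$-connected graphs of [1], one may take $D=NB$.

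**Assumption 2.** *For each $i\in\mathcal N$,*

*(a) $X_i$ is convex and compact with diameter at most $1$, and $h_i:X_i\to Z$ is continuously differentiable with $\|\nabla h_i\|\le1$;*

*(b) $f_i$ is continuously differentiable, and on $X_i\times Z$ the map $F_i$ has norm at most $1$ and is $1$-Lipschitz in each argument;*

*(c) $g_i(\cdot,s)$ is convex for all $s$ in a compact set $S_i\subset[0,1-1/N]^m$ that contains every value of $\sigma_{-i}$.*

**Assumption 3.** *Player $i$ knows $N$, $X_i$, $h_i$ and $S_i$, and accesses its cost only through an oracle. At stage $k$ it selects one point $(x'_{i,k},z_{i,k})\in X_i\times\mathbb R^m$ and receives $q_i(x'_{i,k},z_{i,k};\xi_{i,k})$. The samples $\xi_{i,k}$ are mutually independent and identically distributed in $k$. At every fixed point, $\mathbb E q_i=F_i$ and $\mathbb E\|q_i-F_i\|^2\le1$.*

**Remark 1.** The unit bounds are a normalization. Averaging the aggregate is the standard scaling for large populations, and for fixed $N$ it is equivalent to the sum used in [1]. Compared with [1], we assume a Lipschitz gradient in the player's own strategy, and we relay messages instead of averaging them. We also allow $x'_{i,k}\neq x_{i,k}$, except in Theorem 4(b). The lower bounds hold even if all observations are pooled instantly.

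**Example 1.** *Consider a Cournot game in $m$ markets with $h_i(x_i)=A_ix_i$ and $f_i(x_i,z)=c_i(x_i)-\langle P(z),A_ix_i\rangle$, with uniformly bounded data. Let the price map $P$ be any twice continuously differentiable function. If the costs $c_i$ are uniformly smooth and have curvature at least a sufficiently large multiple of $1/N$, Assumption 2 holds after rescaling. With complementary goods or network effects, this game need not be monotone.*

For $v\in Z$, let $s_i(v)$ be a point of $S_i$ nearest to $v$. Since $\sigma_{-i}(x)\in S_i$, we have $\|s_i(v)-\sigma_{-i}(x)\|\le2\|v-\sigma_{-i}(x)\|$. By Assumption 2, $G_i$ and $E_i$ are $1$-Lipschitz in $s$. Hence, for every profile $x$,
$$|G_i(x_i,\sigma_{-i}(x))-G_i(x_i,s_i(v))|\le2\|\sigma(x)-v\|+2\sqrt m/N,\tag{1}$$
and the same inequality holds for $E_i$.

## 3 Algorithm Design and Main Results

In this section, we construct the algorithm and state its guarantees together with the lower bounds.

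### 3.1 Multilevel Trials

Fix $L\ge1$. Put $n=2^L$ and $\lambda=\lceil C_0\log(2nN)\rceil$, with $C_0$ sufficiently large.

**Solver.** Given $s\in S_i$ and a level $\ell\in\{0,\dots,L\}$, player $i$ starts from a fixed $\hat x^{-1}\in X_i$. For $j=0,\dots,\ell$, it forms
$$\varphi_j(x)=g_i(x,s)+\tfrac12\sum_{l=0}^j2^{l-\ell}\|x-\hat x^{l-1}\|^2 .$$
It runs $8\lambda$ independent copies of projected stochastic gradient descent on $\varphi_j$, with steplengths $2^{\ell-j}/t$ for $t=1,\dots,4^\ell$. Among the final iterates, $\hat x^j$ is one that is the center of a smallest ball containing more than half of them. The output is $\hat x^\ell$. We attach to it the *tag* $2^{-\ell}$, which bounds its gap up to a logarithm (Lemma 1).

**Trials.** In a *trial of depth $\ell$ at $v\in Z$*, player $i$ runs the solver at $s_i(v)$ at each level $l=0,\dots,\ell$. It reports the values $H_0,\dots,H_\ell\in Z$ of $h_i$ at the outputs. This takes at most $C\lambda^24^\ell$ oracle calls. For $\|p\|_1\le1$, define
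$$U_\ell(p)=\min_{l\le\ell}\big(2^{-l}+\langle p,H_l\rangle\big),\qquad \Delta_\ell(p)=U_{\ell-1}(p)-U_\ell(p)\ge0 .$$
Let $u_v(p)$ be the expectation of $U_L(p)$ in a trial at $v$ by a uniformly random player.

We seek a point $y$ with $u_v(p)\le\langle p,y\rangle+\tilde O(1/n)$ for all $p$. By duality, this says that the population can approximately produce the aggregate $y$ using responses to $v$ whose average tag is $\tilde O(1/n)$.

**Labels.** For a nonnegative variable $\Delta$ under a law $P$, let
$$\mathrm{TM}_\eta(\Delta;P)=\int_0^\infty\big(P(\Delta>t)-\eta\big)_+\,dt .$$
This is the mean of $\Delta$ after its largest values, of total probability $\eta$, are set to zero.

Put $\eta_\ell=2^{\ell-L}$. For each $\ell=0,\dots,L$, perform $\lambda\eta_\ell^{-2}$ independent trials of depth $\ell$ at $v$, each by a uniformly random player. Let $\hat P_\ell$ be their empirical law, and set
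$$\hat u(p)=\mathbb E_{\hat P_0}U_0(p)-\sum_{\ell=1}^L\mathrm{TM}_{\eta_\ell}\big(\Delta_\ell(p);\hat P_\ell\big).$$
Let $\mathcal P$ be a $1/n$-net, in the $\ell_1$ norm, of the unit $\ell_1$ ball, with $|\mathcal P|\le(3n)^m$. The *label* of $v$ is
$$y(v)\in\operatorname*{argmin}_{y\in Z}\ \max_{p\in\mathcal P}\big(\hat u(p)-\langle p,y\rangle\big).\tag{2}$$
A label costs the whole population only $\tilde O(n^2)$ calls, the same order as one accurate best response of one player.

### 3.2 Distributed Learning Algorithm

Triangulate the grid $\{0,1/n,\dots,1\}^m$ in the standard (Kuhn) way. Let $\Phi$ be the piecewise linear interpolation of $v\mapsto v-y(v)$. Labels are computed only when needed, and at most once per epoch. Player 1 draws and announces the random assignment of trials. All reports are relayed, so all players perform the same computations, with a common rule for breaking ties.

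---

**Algorithm 1** Distributed Learning via Multilevel Trials

*Initialize:* Each player picks any strategy. For $L=1,2,\dots$, run an epoch of $T_L=\lceil C_1\lambda^5(n^2+n^{m+1}/N+D)\rceil$ stages. During the epoch, the players keep playing their current strategies and do the following.

**Search.** Start with the cube $Z$ and repeat $L$ times. Split the current cube into $2^m$ equal cubes and label all grid points on their boundaries. If $\Phi$ vanishes on one of these boundaries, stop. Otherwise keep a cube on which $\Phi$ has nonzero Brouwer degree.

Take a zero $z$ of $\Phi$, on the boundary found or in the last cube. It lies in a simplex with labeled vertices $v_0,\dots,v_d$, $d\le m$. Its barycentric weights $\alpha_j$ satisfy
$$z=\sum_j\alpha_jv_j=\sum_j\alpha_jy(v_j).\tag{3}$$

**Strategy Update.** Every player performs two new trials of depth $L$ at each $v_j$. Its *menu* consists of all resulting pairs $(\tau,H)$ of a tag and a reported vector. Over distributions $\pi_i$ on the menus, minimize
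$$J(\pi)=\frac1N\sum_i\mathbb E_{\pi_i}\tau+\Big\|\frac1N\sum_i\mathbb E_{\pi_i}H-z\Big\|_\infty ,\tag{4}$$
choosing a minimizer in which at most $m+1$ players randomize. Each player selects an entry in the support of its $\pi_i$ and plays the corresponding solver output in the next epoch.

If time runs out, the old strategies are kept.

---

### 3.3 Main Results

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies, for all $k,K\ge1$,*
$$\frac{\mathbb E[G(x_k)]}N=\tilde O\Big(\frac1{\sqrt k}+\frac1{(Nk)^{1/(m+1)}}+\frac1N+\frac Dk\Big),\tag{5}$$
$$\mathbb E[\mathrm{VR}_K]=\tilde O\Big(N\sqrt K+(NK)^{m/(m+1)}+K+ND\Big).\tag{6}$$

**Theorem 2.** *Let $N\ge2m$ and $K\ge1$. For every algorithm there is a game satisfying Assumptions 2 and 3, with $X_i=[0,1]$ and linear $h_i$, in which*
$$\mathbb E[\mathrm{VR}_K]\ge c\Big(N\sqrt K+(NK)^{m/(m+1)}\Big).$$

The proofs are given in Sections 4.2 and 4.3. For fixed $N$ and $m\ge2$, the hard games also satisfy Assumptions 2–4 of [1] with constants independent of $K$. The variational regret bounds in Theorem 1 and Corollary 1 of [1] therefore cannot hold. The other results of [1] are not contradicted.

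The term $K$ in (6) is at most $(NK)^{m/(m+1)}$ when $K\le N^m$, and at most $N\sqrt K$ when $K\le N^2$. This gives the following.

**Corollary 1.** *Let $N\ge2m$ and $D\le\sqrt K$.*

*(a) If $K\le N^{\max\{m,2\}}$, the minimax value of $\mathbb E[\mathrm{VR}_K]$ is $N\sqrt K+(NK)^{m/(m+1)}$ up to logarithmic factors.*

*(b) Let $m\ge2$. If $N\ge K^{(m-1)/2}$, then Algorithm 1 has $\mathbb E[\mathrm{VR}_K]/N=\tilde O(\sqrt K)$. If $N\le K^{(m-1)/2-\delta}$ with $\delta>0$, then every algorithm has $\mathbb E[\mathrm{VR}_K]/N\ge cK^{1/2+\delta/(m+1)}$ in some game.*

Next, call an algorithm *$\Lambda$-consensual* on a family of games if, in each of them, almost surely
$$\|z_{i,k}-z_{j,k}\|\le\Lambda/\sqrt k\qquad\text{for all }i,j,k.\tag{7}$$
This covers every scheme that receives its gradients at the true aggregate. It also allows the order of disagreement left by average tracking with steplengths $k^{-1/2}$ and bounded noise [1, Proposition 1].

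**Theorem 3.** *Let $m\ge2$, $\Lambda\ge1$, $N\ge2m$ and $N\ge C\Lambda K^{1/(m+1)}\log^2N$. There is a family of games satisfying Assumptions 2 and 3, with linear $h_i$ and noise bounded by $1$, such that every algorithm that is $\Lambda$-consensual on the family has, in one of its games,*
$$\frac{\mathbb E[\mathrm{VR}_K]}N\ge\frac{\mathbb E[\mathrm{NR}_K]}N\ge\frac{c\,K^{m/(m+1)}}{\Lambda\log^2N}.$$

The proof is given in Section 4.4. Our last result, proved in Section 4.5, shows that a speedup persists under a stronger criterion and under weaker feedback.

**Theorem 4.** *Let Assumptions 1–3 hold.*

*(a) A variant of Algorithm 1 satisfies*
$$\mathbb E\max_iG_i(x_{i,k},\sigma_{-i}(x_k))=\tilde O\big(k^{-1/2}+(Nk)^{-1/(m+3)}+1/N+D/k\big).$$

*(b) If the $h_i$ are affine, a variant that always calls the oracle at the played strategy, $x'_{i,k}=x_{i,k}$, satisfies*
$$\mathbb E[\mathrm{NR}_K]=\tilde O\big(N\sqrt{DK}+(NK)^{(m+1)/(m+2)}+K\big).$$

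By (a), if $N\ge K^{(m+1)/2}$ and $D\le\sqrt K$, every player has expected cost regret $\tilde O(\sqrt K)$, even against its stage-by-stage best responses. By (b), the feedback used in [1] suffices for Nash regret $\tilde O(\sqrt{DK})$ per player once $N\ge K^{m/2}$.

## 4 Proof of Main Results

### 4.1 Preliminary Results

The first lemma combines the techniques of [16] and [17].

**Lemma 1.** *With probability at least $1-(\ell+1)e^{-\lambda}$, the level-$\ell$ solver returns a point with $G_i(\hat x^\ell,s)\le189(\ell+1)2^{-\ell}$.*

**Proof.** Condition on $\hat x^0,\dots,\hat x^{j-1}$, and let $\bar x^j$ minimize $\varphi_j$ over $X_i$. The function $\varphi_j$ is $\mu$-strongly convex with $\mu=2^{j-\ell}$, and its stochastic gradient has second moment at most $10$. The mean squared distance $d_t$ from the $t$th iterate to $\bar x^j$ therefore obeys
$$d_{t+1}\le(1-2/t)d_t+10/(\mu t)^2 .$$
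Induction gives $d_{t+1}\le10/(\mu^2t)$, which equals $10\cdot4^{-j}$ at $t=4^\ell$.

Each copy thus ends within $7\cdot2^{-j}$ of $\bar x^j$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the copies do so, except with probability $e^{-\lambda}$. The selected ball then has radius at most $14\cdot2^{-j}$ and contains one of these copies. Hence $\|\hat x^j-\bar x^j\|\le21\cdot2^{-j}$. Assume this for all $j\le\ell$.

The point $\bar x^{j+1}$ is the image of $\hat x^j$ under a proximal map of $\varphi_j$ on $X_i$. This map is nonexpansive and fixes $\bar x^j$, so $\|\bar x^{j+1}-\bar x^j\|\le21\cdot2^{-j}$. It follows that $\|\bar x^\ell-\hat x^j\|\le63\cdot2^{-j}$, which also holds trivially for $j=-1$. The optimality condition for $\bar x^\ell$ yields
$$G_i(\bar x^\ell,s)\le\sum_{l=0}^\ell2^{l-\ell}\|\bar x^\ell-\hat x^{l-1}\|\le126(\ell+1)2^{-\ell}.$$
Finally, $G_i(\cdot,s)$ is $3$-Lipschitz, so passing to $\hat x^\ell$ adds at most $63\cdot2^{-\ell}$. □

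We now show that the labels are valid. A nearly indifferent player can make $\Delta_\ell$ of order one at any level, so the usual variance argument for multilevel estimators is unavailable. Instead, we interpret trimming as leaving a fraction $O(\eta_\ell)$ of the players at level $\ell-1$, which adds only $O(1/n)$ to the average tag. The trimmed players depend on $p$, and Helly's theorem removes this dependence.

**Proposition 1.** *For each $v$, with probability at least $1-2(L+1)|\mathcal P|e^{-2\lambda}$,*
$$u_v(p)\le\langle p,y(v)\rangle+\frac{3+4(m+1)L}n\qquad\text{for all }p\in\mathcal P.\tag{8}$$

**Proof.** Let $P$ be the law of a depth-$L$ trial at $v$ by a uniformly random player. We use Hoeffding's inequality for $U_0$, whose range has length at most $1$. For $\Delta_\ell$ we use the Dvoretzky–Kiefer–Wolfowitz inequality [21]: an empirical distribution function of $M$ samples has uniform error above $\eta$ with probability at most $2e^{-2M\eta^2}$. With the stated probability, for all $p\in\mathcal P$ and $\ell\ge1$,
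$$|\mathbb E_{\hat P_0}U_0(p)-\mathbb E_PU_0(p)|\le\frac1n,\qquad\sup_t|\hat P_\ell(\Delta_\ell(p)>t)-P(\Delta_\ell(p)>t)|\le\eta_\ell .$$
On this event $\mathrm{TM}_{2\eta_\ell}(\Delta_\ell;P)\le\mathrm{TM}_{\eta_\ell}(\Delta_\ell;\hat P_\ell)\le\mathbb E_P\Delta_\ell$. Therefore
$$u_v(p)-\frac1n\le\hat u(p)\le\bar u(p)+\frac1n,\tag{9}$$
where $\bar u(p)=\mathbb E_PU_0(p)-\sum_{\ell=1}^L\mathrm{TM}_{2\eta_\ell}(\Delta_\ell(p);P)$.

We claim that some $y^*\in Z$ satisfies
$$\bar u(p)\le\langle p,y^*\rangle+\frac{1+4(m+1)L}n\qquad\text{for all }p\in\mathcal P.\tag{10}$$
Each $p$ defines a convex subset of $Z$. By Helly's theorem, it suffices to satisfy (10) for any $m+1$ vectors $p_0,\dots,p_m$.

For each $\ell\ge1$ and each $j$, choose an event $B_{\ell j}$ of probability $\min\{1,2\eta_\ell\}$ on which $\Delta_\ell(p_j)$ takes its largest values. Ties are broken by an independent uniform variable. Then
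$$\mathbb E\big[\Delta_\ell(p_j)\mathbf 1_{B_{\ell j}^c}\big]=\mathrm{TM}_{2\eta_\ell}(\Delta_\ell(p_j);P).$$
Let $R+1$ be the first level $\ell$ at which some $B_{\ell j}$ occurs, with $R=L$ if none occurs. For every $j$,
$$2^{-R}+\langle p_j,H_R\rangle\ \ge\ U_R(p_j)\ =\ U_0(p_j)-\sum_{\ell=1}^R\Delta_\ell(p_j)\ \ge\ U_0(p_j)-\sum_{\ell=1}^L\Delta_\ell(p_j)\mathbf 1_{B_{\ell j}^c}.$$
Taking expectations gives $\bar u(p_j)\le\langle p_j,\mathbb EH_R\rangle+\mathbb E2^{-R}$. Moreover,
$$\mathbb E2^{-R}\le2^{-L}+\sum_{\ell=1}^L2^{1-\ell}\cdot2(m+1)\eta_\ell=\frac{1+4(m+1)L}n .$$
Thus $\mathbb EH_R\in Z$ satisfies the $m+1$ inequalities, which proves (10).

By (9) and (10), the minimum in (2) is at most $(2+4(m+1)L)/n$. The left inequality in (9) now gives (8). □

The next lemma explains why each player performs two trials in the update. This reduces the sampling error in the population average from $N^{-1/2}$ to $\lambda/N$.

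**Lemma 2.** *Let $Y_i,Y_i'$, $i\in\mathcal N$, be independent, where $Y_i$ and $Y'_i$ have the same law on an interval of length $2$. With probability at least $1-e^{-\lambda}$,*
$$\sum_i\min\{Y_i,Y_i'\}\le\sum_i\mathbb EY_i+4\lambda .$$

**Proof.** Let $W_i=\min\{Y_i,Y_i'\}-\mathbb EY_i$ and $d_i=\mathbb E|Y_i-Y_i'|$. Then $\mathbb EW_i=-d_i/2$, and
$$\mathbb EW_i^2\le2\operatorname{Var}Y_i=\mathbb E(Y_i-Y_i')^2\le2d_i .$$
Since $e^t\le1+t+t^2$ for $|t|\le1$, we get $\mathbb Ee^{W_i/4}\le1-d_i/8+d_i/8=1$. Apply Markov's inequality to $\exp(\sum_iW_i/4)$. □

**Proposition 2.** *With probability at least $1-1/n$, epoch $L$ finishes in time and selects a profile $x$, with tags $\tau_i$, such that*
$$\frac1N\sum_i\tau_i+\|\sigma(x)-z\|_\infty\le C\lambda\Big(\frac1n+\frac1N\Big),\tag{11}$$
$$G_i(x_i,\sigma_{-i}(x))\le C\lambda\Big(\tau_i+\frac1n+\frac1N\Big)\qquad\text{for all }i.\tag{12}$$

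**Proof.** *The search finds a zero.* For the analysis, draw the trials at all grid points in advance, so that $\Phi$ is defined on $Z$. The interpolation of $y$ maps $Z$ into $Z$. Deforming it linearly to the center of $Z$ shows that $\Phi$ has degree $1$ on $Z$, unless it vanishes on the boundary. The degree on a cube depends only on boundary values, and it is additive over the subcubes when there is no zero on their boundaries. The search therefore either stops at a zero or reaches a grid cell of nonzero degree. All vertices of that cell are labeled, and it contains a zero.

*The epoch is long enough.* Each search round labels at most $3m(n+1)^{m-1}$ points. Given the past, the number of depth-$\ell$ trials assigned to a player in that round is binomial, with mean $\mu_\ell\le C\lambda n^{m+1}4^{-\ell}/N$. By the Chernoff bound, it exceeds $2\mu_\ell+\lambda$ with probability at most $e^{-\lambda}$. Outside these events, a round takes at most
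$$2D+\sum_{\ell=0}^LC\lambda^24^\ell(2\mu_\ell+\lambda)\le2D+C\lambda^4(n^2+n^{m+1}/N)$$
stages. The update takes at most $D+C\lambda^2n^2$ stages. The total is at most $T_L$ if $C_1$ is large.

*The linear program has a small value.* Assume (8) at all grid points. Let $W_i(p)$ be the minimum of $\tau+\langle p,H\rangle$ over the menu of player $i$. For each $j$, it is at most the smaller of the two values of $U_L(p)$ in that player's trials at $v_j$. These trials are independent of the search. By Lemma 2, except with probability $(m+1)|\mathcal P|e^{-\lambda}$,
$$\frac1N\sum_iW_i(p)\le u_{v_j}(p)+\frac{4\lambda}N\qquad\text{for all }j\text{ and all }p\in\mathcal P.$$
Averaging with the weights $\alpha_j$, and using (8) and (3), we obtain
$$\frac1N\sum_iW_i(p)-\langle p,z\rangle\le C\lambda\Big(\frac1n+\frac1N\Big).$$
The left side is $1$-Lipschitz in $p$ for the $\ell_1$ norm, so the bound extends to the whole unit $\ell_1$ ball. By the minimax theorem, its maximum over that ball equals $\min_\pi J(\pi)$.

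*Rounding.* Fix the $m+1$ averages appearing in (4) at their optimal values. Together with the $N$ normalizations, they define a polytope of minimizers. A vertex of this polytope has at most $N+m+1$ nonzero coordinates, so at most $m+1$ players randomize. Making their choices pure changes $J$ by at most $2(m+1)/N$. This proves (11).

Assume that the conclusion of Lemma 1 holds for all menu entries. Each $x_i$ then satisfies $G_i(x_i,s_i(v_j))\le C\lambda\tau_i$ for some $j$. Since $\|v_j-z\|_\infty\le1/n$, (1) and (11) give (12).

All excluded events together have probability at most $(2nN)^Ce^{-\lambda}$, with $C$ independent of $C_0$. This is at most $1/n$ for large $C_0$. □

### 4.2 Proof of Theorem 1

We always have $G\le N$. In the first epoch $k\le T_1=\tilde O(D)$, so (5) is trivial.

Let $k$ lie in epoch $L\ge2$. Summing (12) for epoch $L-1$ and using (11) gives
$$\mathbb E[G(x_k)]/N\le C\lambda^2(1/n+1/N).$$
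Since $k\ge T_{L-1}\ge n^2/4$, we have $\lambda\le C\log(2Nk)$. Also,
$$k\le LT_L\le C\lambda^6(n^2+n^{m+1}/N+D).$$
If $D$ is the largest of the three terms, (5) follows from $G\le N$. Otherwise $1/n=\tilde O(k^{-1/2}+(Nk)^{-1/(m+1)})$, and (5) follows again. Summing over $k\le K$ gives (6). □

### 4.3 Proof of Theorem 2

It suffices to prove a lower bound for each of the two terms.

**The term $N\sqrt K$.** Let $h_i=0$ and $f_i=\theta_i\delta x_i$, with independent uniform signs $\theta_i$ and $\delta=1/(4\sqrt K)$. The oracle returns a sign with mean $\theta_i\delta$. Flipping $\theta_i$ changes the law of all observations by relative entropy at most $4K\delta^2=1/4$, hence by total variation less than $1/2$. The gap of player $i$ is $\delta x_i$ or $\delta(1-x_i)$, according to $\theta_i$. Its mean is therefore at least $\delta/4$ at every stage, and some choice of signs gives $\mathbb E[\mathrm{VR}_K]\ge N\sqrt K/16$. This also settles the case $m=1$.

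**The hard games.** Let $m\ge2$. A *discrete Brouwer function* is a map $b:[n]^m\to\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$ such that $v+b(v)\in[n]^m$ for all $v$, and $\|b(v)-b(v')\|_\infty\le1$ whenever $\|v-v'\|_\infty\le1$. Every such map has a zero.

**Lemma 3.** *[14, Theorem 2.2] There is $c_m>0$ such that, for all large $n$, every randomized algorithm that finds a zero of every discrete Brouwer function makes at least $c_mn^{m-1}$ queries in expectation on some $b$.*

A zero can be verified, and a failed attempt can be repeated. Consequently, a procedure with fewer than $c_mn^{m-1}/2$ expected queries on every $b$ finds a verified zero with probability less than $1/2$ on some $b$.

Let $t_1<\dots<t_n$ be equally spaced from $1/3$ to $2/3$, with $t_0=-\infty$ and $t_{n+1}=\infty$. Take a smooth partition of unity $\omega_1,\dots,\omega_n$ on $\mathbb R$, where $\omega_l$ vanishes outside $(t_{l-1},t_{l+1})$ and $|\omega_l'|\le Cn$. Put $\omega_v(w)=\prod_j\omega_{v_j}(w_j)$, and call $v$ *active* at $w$ if $\omega_v(w)>0$. At most $2^m$ vertices are active at any point, and they are within $\ell_\infty$ distance $1$ of each other.

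Form groups $I_1,\dots,I_m$ of $N_0=\lfloor N/m\rfloor\ge2$ players. Any remaining players have $f_i=0$ and $h_i=0$. For $i\in I_j$, let $h_i(x_i)=x_i\mathbf e_j$. Write $w(z)=Nz/N_0$, so that $w(\sigma(x))$ is the vector of group means. Given parameters $\theta_{iv}\in[-1,1]$, define for $i\in I_j$
$$F_i(x_i,z)=\kappa(x_i-w_j)-\varepsilon\sum_v\omega_v(w)\theta_{iv},\qquad w=w(z),\quad\kappa=\frac2{N_0},\quad\varepsilon=\frac1{C_2n}.\tag{13}$$
The integer $C_2$ is chosen so that the last term is $1$-Lipschitz in $w$. This $F_i$ arises from the costs
$$g_i(x_i,s)=\int_0^{x_i}F_i(u,s+u\mathbf e_j/N)\,du,\qquad f_i(x_i,z)=g_i(x_i,z-x_i\mathbf e_j/N).$$
The second derivative of $g_i$ in $x_i$ is within $1/N_0$ of $\kappa(1-1/N_0)$, so it lies in $[0,3/N_0]$. Thus $g_i(\cdot,s)$ is convex for every $s$, and
$$E(x)\ge G(x)-3m/2.\tag{14}$$

The oracle returns (13) with each $\varepsilon\theta_{iv}$ replaced by a fresh independent variable $\xi_{iv}$ of that mean and of variance at most $1$. Its answer is therefore the gradient of a smooth sampled cost, as required in [1]. Multiplying all costs and answers by a constant depending on $m$ ensures Assumptions 2 and 3. We omit this factor.

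**Lemma 4.** *Let $a\in(0,1]$ and $\beta\ge0$. Suppose that, for all $j$ and $v$, all but at most $\beta N_0$ players $i\in I_j$ have $\theta_{iv}=a\,b_j(v)$. If no zero of $b$ is active at $w=w(\sigma(x))$, then*
$$G(x)\ge N_0\Big(\frac{\varepsilon a}{3m}-2^m\beta(\kappa+\varepsilon a)\Big).$$

**Proof.** Let $\bar b=\sum_v\omega_v(w)b(v)$. The active vertices carry no zero and no pair of opposite vectors. Hence $\|\bar b\|_1=1$, and $|\bar b_j|\ge1/m$ for some $j$.

If $\bar b_j>0$, some active $v$ has $b(v)=\mathbf e_j$. Then $v_j<n$ and $w_j<2/3$, and we put $y=1$. If $\bar b_j<0$, then likewise $w_j>1/3$, and we put $y=0$. In both cases $\bar b_j(y-w_j)\ge1/(3m)$.

For $i\in I_j$, let $\Gamma_i=(\kappa(x_i-w_j)-\varepsilon a\bar b_j)(x_i-y)$. Since $w_j$ is the group mean,
$$\sum_{i\in I_j}\Gamma_i=\kappa\sum_{i\in I_j}(x_i-w_j)^2+N_0\varepsilon a\,\bar b_j(y-w_j)\ge\frac{N_0\varepsilon a}{3m}.$$
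A player with $\theta_{iv}=a\,b_j(v)$ at all active vertices has gap at least $\Gamma_i$. There are at most $2^m\beta N_0$ other players in $I_j$. Each has nonnegative gap and $\Gamma_i\le\kappa+\varepsilon a$. □

**The term $(NK)^{m/(m+1)}$.** Take $n=\lceil C_3(NK)^{1/(m+1)}\rceil$ and $\theta_{iv}=b_j(v)$ for $i\in I_j$. Let $\xi_{iv}=\theta_{iv}/\varepsilon$ with probability $\varepsilon^2$, and $\xi_{iv}=0$ otherwise. An oracle call can then be simulated with at most $2^m\varepsilon^2$ expected queries to $b$.

Simulate the algorithm, draw $k$ uniformly from $[K]$, and query the vertices active at $w(\sigma(x_k))$. The expected number of queries is at most $2^m(NK\varepsilon^2+1)$, which is less than $c_mn^{m-1}/2$ for large $C_3$. Hence, for some $b$, no zero is active with probability at least $1/2$. Lemma 4 with $a=1$ and $\beta=0$ gives
$$\mathbb E[\mathrm{VR}_K]\ge KN_0\varepsilon/(6m)\ge c(NK)^{m/(m+1)}.\qquad\square$$

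### 4.4 Proof of Theorem 3

We use the games (13), with $\xi_{iv}\in\{-1,1\}$. We choose $\theta$ at random so that the population learns almost nothing about $b(v)$ until one single player has sampled $v$ many times. Set
$$n=\lceil C_3\Lambda K^{1/(m+1)}\rceil,\qquad r=\lceil C_4\log N\rceil,\qquad\beta=\frac{2^{-m}}{12m},\qquad a=\frac\beta{4r^2},$$
with $C_3,C_4$ large. If the constant in the hypothesis is large enough, then $N$ is large, $n\le N$ and $N_0\varepsilon a\ge18m^2$. In particular, $\kappa\le\varepsilon a$.

*The prior.* Let $\iota\in\{-1,1\}$. By Markov's inequality for derivatives, every polynomial $Q$ of degree at most $r$ satisfies $|Q(\iota a)-Q(0)|\le ar^2\max_{[-1,1]}|Q|$. The Hahn–Banach and Riesz theorems give a signed measure $\nu_\iota$ on $[-1,1]$, of total variation at most $ar^2$, with $\int Q\,d\nu_\iota=Q(\iota a)-Q(0)$ for all such $Q$. Put $\nu_0=0$.

For $\iota\in\{-1,0,1\}$, let $\mu_\iota$ be the probability measure proportional to
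$$\delta_{\iota a}-\nu_\iota+|\nu_1|+|\nu_{-1}|,$$
where $\delta_{\iota a}$ is a point mass. These three measures have the same moments up to order $r$, and $\mu_\iota(\{\iota a\})\ge1-2ar^2=1-\beta/2$.

Draw $\theta_{iv}\sim\mu_{b_j(v)}$ independently for $i\in I_j$. By Hoeffding's inequality, the hypothesis of Lemma 4 fails with probability at most $mn^me^{-\beta^2N_0/2}\le1/8$. When it holds and no zero is active at $w(\sigma(x))$, Lemma 4 and (14) give
$$E(x)\ge\frac{N_0\varepsilon a}{6m}-\frac{3m}2\ge\frac{N_0\varepsilon a}{12m}.\tag{15}$$

*Short samples are uninformative.* For each pair $(i,v)$, list the successive values of $\xi_{iv}$ used in calls at which $v$ is active. These lists are independent. Let $t=\varepsilon^{-2}$. Relative to uniform signs, the first $t$ entries $\zeta_1,\dots,\zeta_t$ of a list have density
$$\int\prod_{l=1}^t(1+\varepsilon\theta\zeta_l)\,d\mu_\iota(\theta)=\sum_{S\subset[t]}\varepsilon^{|S|}\Big(\int\theta^{|S|}d\mu_\iota\Big)\prod_{l\in S}\zeta_l .$$
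By orthogonality and the matching moments, the squared $L^2$ distance between the densities for $\iota$ and for $0$ is at most
$$4\sum_{d>r}\binom td\varepsilon^{2d}\le4\sum_{d>r}\frac1{d!}\le\frac4{r!}.$$
Their total variation distance is thus at most $(r!)^{-1/2}$. Summed over the at most $N^{m+1}$ lists, this is at most $1/8$.

*Few vertices are sampled for long.* Suppose that more than $t$ entries of some list $(i,v)$ are read. Then $v$ is active for some player in at least $t/2$ stages $k>t/2$. In each such stage, (7) places all the points $w(z_{i,k})$ within distance $C\Lambda/n$ of each other. At most $C\Lambda^m$ vertices are therefore active in that stage. The number of such vertices $v$ is at most $Q_0=C\Lambda^mK\varepsilon^2$.

*The reduction.* Simulate the algorithm as follows. Draw the first $t$ entries of every list as if $\iota=0$. When further entries are needed, query $b(v)$ and draw them from the correct conditional law given the earlier entries. Abort if this requires more than $Q_0$ queries. Finally, draw $k$ uniformly from $[K]$ and query the vertices active at $w(\sigma(x_k))$.

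This uses at most $Q_0+2^m<c_mn^{m-1}/2$ queries. For some $b$ it therefore succeeds with probability less than $1/2$. The simulated lists are within total variation $1/8$ of the true lists, and with the true lists the abort never occurs. So in the true process, a zero is active at $w(\sigma(x_k))$ with probability at most $5/8$.

It follows that (15) holds for $x_k$ with probability at least $1/4$. Some realization of $\theta$ then has $\mathbb E[\mathrm{NR}_K]\ge KN_0\varepsilon a/(48m)$, which is the stated bound. □

### 4.5 Proof of Theorem 4

(a) Let every trial use level $L$ only, so that $U_L(p)=1/n+\langle p,H_L\rangle$. Let $y(v)$ be the mean of $H_L$ over $\lambda n^2$ trials by uniformly random players. By Hoeffding's inequality, $\|y(v)-\mathbb EH_L\|_\infty\le1/n$ except with probability $2me^{-2\lambda}$, and this implies (8).

The proof of Proposition 2 now applies with $n^{m+3}$ in place of $n^{m+1}$ in $T_L$. All tags equal $1/n$, so (12) bounds the gap of every player by $C\lambda(1/n+1/N)$. We conclude as in Section 4.2.

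(b) Replace $n^{m+1}$ by $n^{m+2}$ in $T_L$, and round $T_L$ up to a multiple of $D$. Run the search but omit the strategy update. A player performing a trial plays the point that it queries. The search of epoch $L$ makes at most $Q_L=\tilde O(n^{m+1})$ oracle calls in total.

Let $z$ be the output of the previous search, or any point of $Z$ if there is none. Since the $h_i$ are affine, the function
$$\Psi(x)=\sum_iE_i(x_i,s_i(z))+N\|\sigma(x)-z\|$$
is convex. It satisfies $0\le\Psi\le CN$, and (1) gives $E\le2\Psi+2\sqrt m$. Consider the profile that the omitted update of the previous epoch would have selected. Proposition 2 and (1), applied to this profile, show that $\mathbb E\min\Psi=\tilde O(N/n+1)$.

Divide the epoch into $M=T_L/D$ blocks of $D$ stages. During a block, the players hold a working profile $\tilde x$ and relay the vectors $h_i(\tilde x_i)$. Whenever player $i$ is not performing a trial, it plays $\tilde x_i$ and samples $\nabla g_i(\tilde x_i,s_i(z))$.

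At the end of the block it knows $\sigma(\tilde x)$. One sample then gives an unbiased estimate of the $i$th component $d_i$ of a common subgradient of $\Psi$ at $\tilde x$. Here $\|d_i\|\le2$, and the estimate has second moment at most $5$. The player takes a projected step with steplength $M^{-1/2}$, unless it performed trials throughout the block.

Condition on all searches, whose samples are independent of those used for these steps, and let $x^*$ minimize $\Psi$. The standard projected subgradient inequality bounds the expected sum of $\langle d_i,\tilde x_i-x_i^*\rangle$, over the blocks in which player $i$ steps, by $\sqrt M/2+5\sqrt M/2=3\sqrt M$. A skipped block contributes at most $2$ and accounts for $D$ trial calls. Moreover, replacing one coordinate of $\tilde x$ by a trial point changes $\Psi$ by at most $2$. By convexity,
$$\sum_{k\in\text{epoch }L}\mathbb E\Psi(x_k)\le T_L\,\mathbb E\min\Psi+3N\sqrt{DT_L}+4Q_L=\tilde O\big(N\sqrt{DT_L}+n^{m+1}+T_L\big).$$
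The last step uses $NT_L/n=\tilde O(Nn+n^{m+1}+ND)$, $n^2\le T_L$ and $D\le T_L$.

If $K\le T_1=\tilde O(D)$, the claim follows from $E\le N$. Otherwise, since $T_{L+1}\le CT_L$, each of the $O(\log K)$ epochs that meet $[K]$ has $T_L\le CK$. Each therefore has $n^{m+2}\le CNK$. Summing over these epochs proves the claim. □

## 5 Conclusions

In a convex stochastic aggregative game, the cost of finding an equilibrium aggregate can be shared among players whose costs are unrelated. For $D^2\le K\le N^m$, this gives the minimax variational regret $N\sqrt K+(NK)^{m/(m+1)}$ up to logarithms. Large populations thus attain the rate $\sqrt K$ per player without monotonicity, provided that they give up consensus while exploring.

Our upper bounds stop improving at an average gap of order $1/N$, the influence of a single player, so they do not determine the rate for longer horizons. We also do not know whether the population sizes in Theorem 4 are optimal, or how much of the speedup survives limits on message length.
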